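# A SHORT EXISTENCE PROOF FOR KRONECKER ENVELOPES

Claude

*Autonomous unpublished manuscript*

Dimension folding reduces a matrix- or array-valued predictor one mode at a time. It rests on a theorem of Li, Kim and Altman: among the Kronecker products of subspaces that almost surely contain the columns of a random matrix, there is a smallest one, the *Kronecker envelope*. We prove this theorem by taking a pair of subspaces of least total dimension and applying a single linear map to one of them. The argument needs no formula for the intersection of product spaces, no description of the envelope and no moment condition. It gives minimality in each factor separately and applies unchanged to arrays.

**1. Introduction.** When a predictor is recorded on a grid, such as electrode by time, one usually wants its reduced version to be indexed in the same way. For a $p_L\times p_R$ predictor $\mathbf X$ and a response $Y$, Li, Kim and Altman (2010) formalized this as the search for small subspaces $\mathcal S_L\subseteq\mathbb R^{p_L}$ and $\mathcal S_R\subseteq\mathbb R^{p_R}$ with

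$$Y\perp\!\!\!\perp \mathbf X\mid \mathbf P_{\mathcal S_L}\mathbf X\mathbf P_{\mathcal S_R},\tag{1}$$

where $\mathbf P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. They called the problem *dimension folding*; for later developments, see Ding and Cook (2014) and Wang, Zhang and Li (2022).

Their estimators start from a random matrix $\mathbf U$, supplied by a method for vector predictors, and target the smallest space $\mathcal S_R\otimes\mathcal S_L$ that contains the columns of $\mathbf U$ almost surely. That such a space exists is their Theorem 1, on which their estimation theory is built. This theorem is our subject.

We know of two routes to it. The first, taken by Li, Kim and Altman (2010), is to show that an intersection of two product spaces is the product of the intersections of their factors. They do so by splitting each product into four orthogonal pieces, and then they select a product of least dimension.

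The second route, the shorter of the two, is to construct the envelope. For one nonrandom tensor this is the classical theory of minimal subspaces; see Falcó and Hackbusch (2012), Hackbusch (2012), Chapter 6, and Falcó, Hackbusch and Nouy (2015), Theorem 2.8. A related statement in terms of partial traces is Lemma B.4.1 of Renner (2005). In the matrix case, one shows that $\mathcal S_R\otimes\mathcal S_L$ corresponds to the matrices with columns in $\mathcal S_L$ and rows in $\mathcal S_R$. One then replaces $\mathbf U$ by a nonrandom object, such as its support or a normalized second moment, and forms the spans of the resulting rows and columns. Finally, one verifies both containment and minimality.

The proof given here needs neither the intersection formula nor the row-and-column characterization, and it works with $\mathbf U$ directly. Containment holds by the choice of the subspaces, and minimality takes one step: a vector that is missing from some competing subspace can be annihilated without changing $\mathbf U$, and this would lower a dimension.

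The ingredients have precedents. Choosing a candidate of least dimension is also the last step of Li, Kim and Altman (2010). Annihilating vectors in one factor is a familiar device in the study of tensor rank; see, for example, Rhodes (2010). The argument is also akin to the standard proof that a shortest rank-one decomposition of a tensor stays inside any product of subspaces containing that tensor [Landsberg (2012), Chapter 3]. Our contribution is the observation that these two steps by themselves prove the whole theorem. None of the cited results is used in the proofs.

Section 2 fixes notation. Section 3 proves the theorem and derives its consequences for dimension folding. Section 4 treats the objective function used to estimate the envelope, and Section 5 covers arrays.

**2. Product spaces and dimension-folding subspaces.** We write $\operatorname{span}(\mathbf U)$ for the column space of $\mathbf U$, and $\mathcal S_R\otimes\mathcal S_L$ for the span of all $\mathbf v\otimes\mathbf w$ with $\mathbf v\in\mathcal S_R$ and $\mathbf w\in\mathcal S_L$. The only property of the Kronecker product needed for the main theorem is

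$$(\mathbf B\otimes\mathbf A)(\mathbf v\otimes\mathbf w)=\mathbf B\mathbf v\otimes\mathbf A\mathbf w.\tag{2}$$

By linearity, $\mathbf B\otimes\mathbf A$ maps $\mathcal S_R\otimes\mathcal S_L$ onto $\mathbf B\mathcal S_R\otimes\mathbf A\mathcal S_L$.

The following terms are needed only for the statistical consequences. If (1) holds, $\mathcal S_L$ and $\mathcal S_R$ are called left and right *dimension-folding subspaces*. Intersecting all the left ones gives $\mathcal S_{Y|\circ\mathbf X}$, and intersecting all the right ones gives $\mathcal S_{Y|\mathbf X\circ}$. We put $\mathcal S_{Y|\circ\mathbf X\circ}=\mathcal S_{Y|\mathbf X\circ}\otimes\mathcal S_{Y|\circ\mathbf X}$.

The *central subspace* $\mathcal S_{Y|\operatorname{vec}(\mathbf X)}$, when it exists, is the subspace $\mathcal S$ that satisfies $Y\perp\!\!\!\perp\mathbf X\mid\mathbf P_{\mathcal S}\operatorname{vec}(\mathbf X)$ and is contained in every other subspace with this property [Cook (1998)]. Here vec stacks the columns of a matrix.

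**3. Kronecker envelopes.** The following is Theorem 1 of Li, Kim and Altman (2010), with its second assertion strengthened from the product to the individual factors.

THEOREM 1. *Let $r_L,r_R,k$ be positive integers and let $\mathbf U$ be any random matrix of size $(r_Rr_L)\times k$. There are subspaces $\mathcal S_{\mathbf U\circ}\subseteq\mathbb R^{r_R}$ and $\mathcal S_{\circ\mathbf U}\subseteq\mathbb R^{r_L}$ such that:*

1. *$\operatorname{span}(\mathbf U)\subseteq\mathcal S_{\mathbf U\circ}\otimes\mathcal S_{\circ\mathbf U}$ almost surely;*
2. *for every pair $\mathcal S_R\subseteq\mathbb R^{r_R}$, $\mathcal S_L\subseteq\mathbb R^{r_L}$ that satisfies condition 1, we have $\mathcal S_{\mathbf U\circ}\subseteq\mathcal S_R$ and $\mathcal S_{\circ\mathbf U}\subseteq\mathcal S_L$, and hence $\mathcal S_{\mathbf U\circ}\otimes\mathcal S_{\circ\mathbf U}\subseteq\mathcal S_R\otimes\mathcal S_L$.*

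PROOF. Among the pairs satisfying condition 1, which include $(\mathbb R^{r_R},\mathbb R^{r_L})$, choose $(\mathcal S_{\mathbf U\circ},\mathcal S_{\circ\mathbf U})$ with the least sum of dimensions. Let $(\mathcal S_R,\mathcal S_L)$ also satisfy condition 1, and suppose that some $\mathbf x\in\mathcal S_{\circ\mathbf U}$ lies outside $\mathcal S_L$. Take a matrix $\mathbf A$ that fixes every vector of $\mathcal S_L$ and sends $\mathbf x$ to $\mathbf 0$. By (2), $\mathbf I\otimes\mathbf A$ fixes every vector of $\mathcal S_R\otimes\mathcal S_L$, so, almost surely,

$$\operatorname{span}(\mathbf U)=(\mathbf I\otimes\mathbf A)\operatorname{span}(\mathbf U)\subseteq\mathcal S_{\mathbf U\circ}\otimes\mathbf A\mathcal S_{\circ\mathbf U}.$$

Since $\mathbf A\mathbf x=\mathbf 0$, we have $\dim(\mathbf A\mathcal S_{\circ\mathbf U})<\dim(\mathcal S_{\circ\mathbf U})$, contrary to our choice. Thus $\mathcal S_{\circ\mathbf U}\subseteq\mathcal S_L$ and, symmetrically, $\mathcal S_{\mathbf U\circ}\subseteq\mathcal S_R$. $\square$

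An explicit choice of $\mathbf A$ is $\mathbf I-\mathbf x\mathbf w^T/\|\mathbf w\|^2$, where $\mathbf w=\mathbf x-\mathbf P_{\mathcal S_L}\mathbf x\neq\mathbf 0$. Probability enters the proof only through the fact that two almost sure events occur together almost surely.

By condition 2 the pair is unique, even when $\mathbf U=\mathbf 0$. The product $\mathcal E^{\otimes}(\mathbf U)=\mathcal S_{\mathbf U\circ}\otimes\mathcal S_{\circ\mathbf U}$ is the *Kronecker envelope* of $\mathbf U$.

Although the proof does not construct the envelope, the known description by rows and columns can be recovered from it. Write the $j$th column of $\mathbf U$ as $\operatorname{vec}(\mathbf M_j)$, where $\mathbf M_j$ is $r_L\times r_R$, and let $\|\cdot\|$ be the Frobenius norm.

PROPOSITION 1. *If $E\|\mathbf U\|^2<\infty$, then $\mathcal S_{\circ\mathbf U}$ and $\mathcal S_{\mathbf U\circ}$ are the column spaces of $\boldsymbol\Lambda_L=\sum_jE(\mathbf M_j\mathbf M_j^T)$ and $\boldsymbol\Lambda_R=\sum_jE(\mathbf M_j^T\mathbf M_j)$, respectively.*

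PROOF. Let $\mathbf a\in\mathbb R^{r_L}$ be a unit vector. If $\mathbf a\perp\mathcal S_{\circ\mathbf U}$, then $(\mathbf I\otimes\mathbf a^T)\mathbf U=\mathbf 0$ almost surely, by condition 1. Conversely, this equality implies that $\mathbf I\otimes(\mathbf I-\mathbf a\mathbf a^T)$ fixes $\mathbf U$ almost surely. The pair $(\mathbb R^{r_R},\mathbf a^\perp)$ then satisfies condition 1, so $\mathbf a\perp\mathcal S_{\circ\mathbf U}$ by condition 2. Since $\mathbf a^T\boldsymbol\Lambda_L\mathbf a=E\|(\mathbf I\otimes\mathbf a^T)\mathbf U\|^2$, the positive semidefinite matrix $\boldsymbol\Lambda_L$ has null space $\mathcal S_{\circ\mathbf U}^\perp$. The argument for $\boldsymbol\Lambda_R$ is symmetric. $\square$

We next connect the envelope with (1). The second part of the following result is Theorem 2 of Li, Kim and Altman (2010). The first part corresponds to their Proposition 2, but we do not assume, as they do, that dimension-folding subspaces are closed under intersection.

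THEOREM 2. *Suppose that $\mathcal S_{Y|\operatorname{vec}(\mathbf X)}$ exists, let $\mathbf H$ be the projection onto it and take $(r_L,r_R)=(p_L,p_R)$. Then:*

1. *the subspaces $\mathcal S_{Y|\circ\mathbf X}$ and $\mathcal S_{Y|\mathbf X\circ}$ satisfy (1), and $\mathcal S_{Y|\circ\mathbf X\circ}=\mathcal E^\otimes(\mathbf H)$;*
2. *if $\operatorname{span}(\mathbf U)\subseteq\mathcal S_{Y|\operatorname{vec}(\mathbf X)}$ almost surely, then $\mathcal S_{\circ\mathbf U}\subseteq\mathcal S_{Y|\circ\mathbf X}$, $\mathcal S_{\mathbf U\circ}\subseteq\mathcal S_{Y|\mathbf X\circ}$ and $\mathcal E^\otimes(\mathbf U)\subseteq\mathcal S_{Y|\circ\mathbf X\circ}$.*

PROOF. A subspace $\mathcal S$ satisfies $Y\perp\!\!\!\perp\mathbf X\mid\mathbf P_{\mathcal S}\operatorname{vec}(\mathbf X)$ if and only if it contains $\operatorname{span}(\mathbf H)$. Necessity is the definition of the central subspace. For sufficiency, the conditional law of $Y$ given $\mathbf X$ is a function of $\mathbf H\operatorname{vec}(\mathbf X)=\mathbf H\mathbf P_{\mathcal S}\operatorname{vec}(\mathbf X)$.

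Now $\operatorname{vec}(\mathbf P_{\mathcal S_L}\mathbf X\mathbf P_{\mathcal S_R})=\mathbf P_{\mathcal S_R\otimes\mathcal S_L}\operatorname{vec}(\mathbf X)$, so (1) is equivalent to $\operatorname{span}(\mathbf H)\subseteq\mathcal S_R\otimes\mathcal S_L$. By Theorem 1, the pair $(\mathcal S_{\mathbf H\circ},\mathcal S_{\circ\mathbf H})$ satisfies (1) and is contained, factor by factor, in every pair that does. It therefore equals $(\mathcal S_{Y|\mathbf X\circ},\mathcal S_{Y|\circ\mathbf X})$, which proves part 1. In part 2, this pair satisfies condition 1 of Theorem 1 for $\mathbf U$, and condition 2 gives the inclusions. $\square$

**4. The objective function.** Folded estimators are obtained from a least-squares characterization of the envelope [Li, Kim and Altman (2010), Theorem 3]. This also follows quickly from minimality in each factor. Let $m_L=\dim(\mathcal S_{\circ\mathbf U})$ and $m_R=\dim(\mathcal S_{\mathbf U\circ})$. We set aside the trivial case in which $\mathbf U=\mathbf 0$ almost surely, so both numbers are positive.

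THEOREM 3. *Let $\mathbf U$ be a measurable function of a random vector $\mathbf W$, with $E\|\mathbf U\|^2<\infty$, and let $\mathbf C$ be a fixed nonsingular matrix of order $r_Rr_L$. Consider*

$$E\|\mathbf C\mathbf U-\mathbf C(\mathbf b\otimes\mathbf a)\mathbf f(\mathbf W)\|^2,\tag{3}$$

*where $\mathbf a\in\mathbb R^{r_L\times m_L}$, $\mathbf b\in\mathbb R^{r_R\times m_R}$ and $\mathbf f(\mathbf W)$ is a square-integrable $(m_Rm_L)\times k$ matrix. The minimum of (3) is attained, and every minimizer $(\mathbf a^*,\mathbf b^*,\mathbf f^*)$ satisfies $\operatorname{span}(\mathbf b^*\otimes\mathbf a^*)=\mathcal E^\otimes(\mathbf U)$.*

PROOF. Let the columns of $\mathbf a$ and $\mathbf b$ be orthonormal bases of $\mathcal S_{\circ\mathbf U}$ and $\mathcal S_{\mathbf U\circ}$, and put $\mathbf f(\mathbf W)=(\mathbf b\otimes\mathbf a)^T\mathbf U$. Then $(\mathbf b\otimes\mathbf a)\mathbf f(\mathbf W)$ is the projection of $\mathbf U$ onto its envelope, so (3) vanishes.

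Hence every minimizer has $\mathbf U=(\mathbf b^*\otimes\mathbf a^*)\mathbf f^*(\mathbf W)$ almost surely. Theorem 1 gives $\mathcal S_{\circ\mathbf U}\subseteq\operatorname{span}(\mathbf a^*)$ and $\mathcal S_{\mathbf U\circ}\subseteq\operatorname{span}(\mathbf b^*)$. Both inclusions are equalities, because $\mathbf a^*$ and $\mathbf b^*$ have only $m_L$ and $m_R$ columns. $\square$

**5. Array-valued predictors.** The proof of Theorem 1 alters only one factor, so the number of other factors is immaterial. This yields the existence statement that Li, Kim and Altman (2010) record without proof in their Definition 4.

THEOREM 4. *For any $(p_1\cdots p_u)\times k$ random matrix $\mathbf U$, there are subspaces $\mathcal S_i\subseteq\mathbb R^{p_i}$, $i=1,\ldots,u$, such that:*

1. *$\operatorname{span}(\mathbf U)\subseteq\mathcal S_u\otimes\cdots\otimes\mathcal S_1$ almost surely;*
2. *if the subspaces $\mathcal T_i\subseteq\mathbb R^{p_i}$ also satisfy condition 1, then $\mathcal S_i\subseteq\mathcal T_i$ for every $i$.*

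PROOF. Minimize $\sum_i\dim(\mathcal S_i)$ subject to condition 1, which the full spaces satisfy. If $\mathbf x\in\mathcal S_i\setminus\mathcal T_i$, let $\mathbf A$ fix every vector of $\mathcal T_i$ and annihilate $\mathbf x$. The Kronecker product with $\mathbf A$ in the factor indexed by $i$ and identities elsewhere fixes $\mathbf U$ almost surely. Condition 1 therefore persists when $\mathcal S_i$ is replaced by $\mathbf A\mathcal S_i$, which has smaller dimension. This is a contradiction. $\square$

Finally, let $\mathbf X$ be a $p_1\times\cdots\times p_u$ array whose central subspace exists, and let $\mathbf H$ be the projection onto that subspace. As in the proof of Theorem 2, a product $\mathcal T=\mathcal T_u\otimes\cdots\otimes\mathcal T_1$ satisfies $Y\perp\!\!\!\perp\mathbf X\mid\mathbf P_{\mathcal T}\operatorname{vec}(\mathbf X)$ exactly when it contains $\operatorname{span}(\mathbf H)$. Theorem 4, applied to $\mathbf H$, shows that there is a smallest such product. Applied to $\mathbf U$, it shows that this product contains the envelope of $\mathbf U$ whenever $\operatorname{span}(\mathbf U)\subseteq\operatorname{span}(\mathbf H)$ almost surely. This is Theorem 5 of Li, Kim and Altman (2010).
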